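# A Short Proof of the Upper Bound for Distributionally Robust Off-Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Xu (2024) proved that their algorithm We-DRIVE-U learns a $d$-rectangular linear robust Markov decision process with average suboptimality $\widetilde O\big((dHR+H^{3/2})/\sqrt K+d^{15}H^{13}/K\big)$. Here $H$ is the horizon, $K$ is the number of episodes, $\rho$ is the uncertainty level and $R=\min\{1/\rho,H\}$. We give a short, elementary proof for the same algorithm under the same assumptions. It rests on a contraction property of the robust Bellman operator and on one scalar exponential inequality, and it needs no vector or matrix concentration theorem. The proof gives the stronger bound $\widetilde O\big(dR^2/\sqrt K+d^{13}H^{10}/K\big)$. The same tools show that greedy least-squares value iteration attains $\widetilde O(dR^2/\sqrt K)$ with no lower-order term.

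## 1 Introduction

In off-dynamics reinforcement learning, a policy is trained in one environment and deployed in another. A distributionally robust Markov decision process (DRMDP) models this by scoring each policy against the worst transition kernel near the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). For linear DRMDPs learned online under a coverage condition, Liu and Xu (2024a) obtained average suboptimality $\widetilde O(d^2H^2/\sqrt K)$.

Liu, Wang and Xu (2024), cited below as LWX, improved this rate with We-DRIVE-U, which combines variance-weighted regression, monotone estimates and rare policy switches. Their proof passes through ten lemmas. It also imports two self-normalized vector inequalities, an eigenvalue bound and a range shrinkage lemma. This paper addresses the following question.

> *How much of this machinery does the guarantee require?*

Our **main contributions** are as follows.

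- We reprove both upper bounds of LWX, their Theorems 5.1 and 5.2, for We-DRIVE-U itself. For the main one, Theorem 5.2, we quote only the robust Bellman equations and Hoeffding's lemma.
- The shorter argument reduces the leading coefficient from $dHR+H^{3/2}$ to $dR^2$, and it reduces the lower-order term.
- We give an even shorter proof of the same rate for an algorithm with no weights and no bonuses.

**Where the Proof Becomes Simpler.** We keep the outline that the algorithm was designed for: the estimates bracket the optimal value, and the weights settle after a burn-in. The tools change as follows.

| In LWX | In this paper |
|---|---|
| Range shrinkage, a martingale decomposition of the regret, and error recursions under worst-case kernels | One contraction inequality (Lemma A.1) |
| Self-normalized Hoeffding and Bernstein theorems, and matrix concentration | One scalar inequality, proved by Markov's inequality (Lemma A.2) |
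| A covering lemma for value functions with matrix parameters | A parameter count, because the bonus is linear in the feature |
| Nested good events, interleaved with the proof of optimism | One regression event, followed by a deterministic induction |

The last change is possible because Lemma A.2 has no variance hypothesis. We verify the variance bounds afterwards, on the realized sample path, and only for the functions that the algorithm produces.

**Notations.** Let $[n]=\{1,\dots,n\}$, $[f]_\alpha=\min\{f,\alpha\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. Throughout, $\rho\in(0,1]$ and $R=\min\{1/\rho,H\}\in[1,H]$. The symbol $\widetilde O$ hides constants and logarithms of $d,H,K,1/\delta$.

## 2 Related Work

**Distributionally Robust MDPs.** Shi et al. (2023) and Liu and Xu (2024b) showed that total variation uncertainty shrinks the range of robust values. Lu et al. (2024) showed that, when the minimal value is zero, the robust backup equals a discounted backup over kernels of bounded likelihood ratio. Zheng and Lin (2025) give a $d$-rectangular version. Lemma A.1 is a form of this observation, which we prove directly and use to propagate every error.

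**Online Linear MDPs and Linear DRMDPs.** Monotone estimates, and the splitting of a regression target into the optimal value and a remainder, come from Azar et al. (2017) and He et al. (2023). Controlling martingale increments through the weights comes from Zhou and Gu (2022), and determinant doubling from Abbasi-Yadkori et al. (2011). For non-robust linear MDPs, Zhao et al. (2026) also argue by deterministic induction on a single event and apply the splitting to the pessimistic estimate. They rely on the self-normalized Bernstein theorem.

The closest alternative route to the rate of LWX is that of Zheng and Lin (2025) for robust Markov games. Under conditions on the features and the kernel, they obtain $\widetilde O(dHR/\sqrt K)$ with unweighted regression and a bonus of radius $\widetilde O(R\sqrt d)$. Their algorithm updates in every episode, and their result does not cover We-DRIVE-U. Proposition 6.1 below uses the same radius in its analysis but dispenses with optimism, in the spirit of greedy contextual bandits (Bastani et al., 2021).

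**Concentration.** Lemma A.2 is the standard exponential martingale inequality (see Zhang, 2023, or Foster et al., 2021) combined with a grid.

## 3 Preliminary

Consider states $\mathcal S$, actions $\mathcal A$, horizon $H$, nominal kernels $P_h^0$ and rewards $r_h\in[0,1]$. As usual, functions are measurable and maxima over actions are attained.

**Assumption 3.1 (Linear model).** A known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\phi_i\ge0$ and $\sum_i\phi_i=1$. We have $r_h=\phi^\top\theta_h$ for known vectors with $\|\theta_h\|_2\le\sqrt d$, and $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}^0$ for unknown probability measures $\mu^0_{h,i}$.

**Assumption 3.2 (Fail state).** Some state $s_f$ satisfies $r_h(s_f,a)=0$ and $P_h^0(s_f|s_f,a)=1$ for all $h,a$.

The uncertainty set allows each $\mu_{h,i}^0$ to be replaced by any probability measure within total variation distance $\rho$. Let $V_h^\pi,Q_h^\pi$ be the worst-case expected returns of a policy $\pi$, and let $V_h^\star,Q_h^\star$ be their suprema over $\pi$. For bounded $f$ put $z_h(f)=(\int f\,d\mu^0_{h,i})_{i\in[d]}$. For every $f:\mathcal S\to[0,H]$ define

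$$T_hf=r_h+\sum_{i=1}^d\phi_i\max_{\alpha\in[0,H]}\big\{z_h([f]_\alpha)_i-\rho\alpha\big\}.\tag{3.1}$$

The robust Bellman equations in dual form (Liu and Xu, 2024a) state that, for deterministic Markov $\pi$,

$$Q_h^\pi=T_hV_{h+1}^\pi,\quad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\quad Q_h^\star=T_hV^\star_{h+1},\quad V_h^\star=\max_aQ_h^\star.$$

These functions take values in $[0,H-h+1]$ and vanish at $s_f$.

In episode $k$ the learner runs a policy $\pi^k$ in the nominal environment and observes $(s_h^k,a_h^k)_h$. We write $\phi_h^k=\phi(s_h^k,a_h^k)$. The performance measure is

$$\operatorname{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

## 4 Algorithm Design

This section restates We-DRIVE-U from LWX in operator notation, with $\lambda=1/H^2$.

### 4.1 Variance-Weighted Ridge Regression

Given the weights $\bar\sigma_{\tau,h}$ of Section 4.2, define an unweighted and a weighted regression:

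$$\begin{aligned}
\Lambda_{k,h}&=\lambda I+\sum_{\tau<k}\phi_h^\tau\phi_h^{\tau\top},&\bar z_{k,h}(f)&=\Lambda_{k,h}^{-1}\sum_{\tau<k}\phi_h^\tau f(s_{h+1}^\tau),\\
\Sigma_{k,h}&=\lambda I+\sum_{\tau<k}\bar\sigma_{\tau,h}^{-2}\phi_h^\tau\phi_h^{\tau\top},&\hat z_{k,h}(f)&=\Sigma_{k,h}^{-1}\sum_{\tau<k}\bar\sigma_{\tau,h}^{-2}\phi_h^\tau f(s_{h+1}^\tau).
\end{aligned}$$

Let $\hat T_{k,h}$ be (3.1) with $\hat z_{k,h}$ in place of $z_h$, and let $b_{k,h}=\sum_i\phi_i\sqrt{(\Sigma_{k,h}^{-1})_{ii}}$.

The algorithm starts from $\hat Q_{0,h}=H$, $\check Q_{0,h}=0$ and $k_{\rm last}=0$. It always sets $\hat V_{k,h}=\max_a\hat Q_{k,h}$ and $\check V_{k,h}=\max_a\check Q_{k,h}$, with both equal to zero at stage $H+1$. The policy $\pi^k$ is greedy for $\hat Q_k$.

Episode $k$ is an *update* if $\det\Sigma_{k,h}\ge2\det\Sigma_{k_{\rm last},h}$ for some $h$. In that case $k_{\rm last}$ becomes $k$ and, for $h=H,\dots,1$,

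$$\begin{aligned}
\hat Q_{k,h}&=\min\big\{\hat T_{k,h}\hat V_{k,h+1}+\beta b_{k,h},\ \hat Q_{k-1,h},\ H-h+1\big\}\,\mathbb 1\{s\ne s_f\},\\
\check Q_{k,h}&=\max\big\{\hat T_{k,h}\check V_{k,h+1}-\bar\beta b_{k,h},\ \check Q_{k-1,h},\ 0\big\}\,\mathbb 1\{s\ne s_f\}.
\end{aligned}\tag{4.1}$$

In other episodes the estimates and the policy are carried over.

### 4.2 Variance Estimator

Fix $(k,h)$. Abbreviate $\hat V=\hat V_{k,h+1}$, $\check V=\check V_{k,h+1}$, $n=\|\phi_h^k\|_{\Lambda_{k,h}^{-1}}$ and $\bar{\mathbb P}f=\phi_h^{k\top}\bar z_{k,h}(f)$. Then

$$\begin{aligned}
\bar{\mathbb V}_{k,h}&=[\bar{\mathbb P}\hat V^2]_{[0,H^2]}-[\bar{\mathbb P}\hat V]_{[0,H]}^2,\\
E_{k,h}&=\min\{\tilde\beta n,H^2\}+\min\{2H\bar\beta n,H^2\},\\
D_{k,h}&=\min\{4H(\bar{\mathbb P}\hat V-\bar{\mathbb P}\check V+2\bar\beta n),H^2\},\\
\bar\sigma_{k,h}^2&=\max\big\{\bar{\mathbb V}_{k,h}+E_{k,h}+d^3HD_{k,h}+\tfrac12,\ \ 1,\ \ 2d^3H^2\|\phi_h^k\|_{\Sigma_{k,h}^{-1}}\big\}.
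\end{aligned}\tag{4.2}$$

Since $\|\phi_h^k\|_{\Sigma_{k,h}^{-1}}\le H$, we always have $1\le\bar\sigma_{k,h}^2\le5d^3H^3$.

LWX specify the three radii up to logarithmic factors. Given $\delta\in(0,1)$ and a sufficiently large absolute constant $C$, we fix those factors by

$$L=C\log\frac{2dHK}\delta,\quad\kappa=11L^2,\quad\beta=\kappa\sqrt d,\quad\bar\beta=\kappa\sqrt{d^3H^3},\quad\tilde\beta=\kappa\sqrt{d^3H^6}.$$

## 5 Theoretical Analysis

The first bound requires no coverage.

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, We-DRIVE-U satisfies

$$\operatorname{AveSubopt}(K)\le\sqrt{\frac{2H^3\log(2/\delta)}K}+\frac{3\beta}K\sum_{k=1}^K\sum_{h=1}^Hb_{k,h}(s_h^k,a_h^k).$$

The second is the main theorem. Its proof does not use the first.

**Theorem 5.2.** Suppose in addition that, for an absolute constant $c>0$ and all $\pi,h$,

$$\mathbb E_\pi^{P^0}\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big]\succeq(c/d)I.\tag{5.1}$$

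Then, with probability at least $1-\delta$, We-DRIVE-U satisfies

$$\operatorname{AveSubopt}(K)\le\widetilde O\Big(\frac{dR^2}{\sqrt K}+\frac{d^{13}H^{10}}K\Big).$$

**Remark 5.3.** Theorem 5.1 is the corresponding bound of LWX with smaller constants. Since $R\le H$, Theorem 5.2 implies their bound $\widetilde O((dHR+H^{3/2})/\sqrt K+d^{15}H^{13}/K)$ for all $d,H,K,\rho$.

**Remark 5.4.** Condition (5.1) is the coverage condition of LWX. Its expectation is over a fresh episode, including the initial state, so it applies to each episode conditionally on the earlier ones. Taking traces shows that $c\le1$.

## 6 Discussion on the Tightness of the Upper Bound

Under (5.1), the rate does not depend on weights or bonuses. Let $\bar T_{k,h}$ be (3.1) with $\bar z_{k,h}$ in place of $z_h$, and let $R_h=\sum_{j=0}^{H-h}(1-\rho)^j\le R$. In episodes $k=1,2,4,\dots$, compute

$$V_{H+1}=0,\qquad Q_h=[\bar T_{k,h}V_{h+1}]_{[0,R_h]},\qquad V_h=\max_aQ_h,$$

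and act greedily for $Q$ until the next such episode.

**Proposition 6.1.** Under the assumptions of Theorem 5.2, this algorithm switches policy at most $\log_2K$ times. With probability at least $1-\delta$, it satisfies $\operatorname{AveSubopt}(K)\le100\,dR^2\sqrt{L/(cK)}$.

LWX also state a lower bound $\Omega(d\sqrt HR/\sqrt K)$, which does not impose (5.1). We neither use nor reprove it. Proposition 6.1 shows that it cannot hold within the class satisfying (5.1): for constant $\rho$, the achievable rate in that class depends only logarithmically on $H$.

## 7 Conclusion

The guarantee for We-DRIVE-U follows from a contraction, a scalar exponential inequality and one backward induction. The contraction also shows that errors accumulate over only $R$ effective stages, which improves the leading term to $\widetilde O(dR^2/\sqrt K)$. We do not claim that this rate is optimal under (5.1).

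## Appendix A. Proof of the Upper Bounds

### A.1 Technical Lemmas

The lemmas in this section are proved in Appendix B. Put $B=e^{L/7}=(2dHK/\delta)^{C/7}$. We take $C$ so large that $\sqrt B$ exceeds each of the finitely many fixed polynomials in $d,H,K,L,1/\delta$ that we compare with it.

**Lemma A.1 (Contraction).** Let $f,g:\mathcal S\to[0,H]$ and $\epsilon\ge0$. If $f\le g+\epsilon$, then $T_hf\le T_hg+(1-\rho)\epsilon$.

In particular, $T_h$ is monotone. We use the lemma together with the following fact, for $y\ge0$:

$$x_{H+1}=0\ \text{ and }\ x_h\le y+(1-\rho)x_{h+1}\ \text{ for all }h\quad\Longrightarrow\quad x_h\le Ry\ \text{ for all }h.\tag{A.1}$$

For example, taking $g=0$ and using $T_h0=r_h\le1$ gives $V_h^\star\le R$.

**Lemma A.2 (Exponential inequality).** Let $(\mathcal F_\tau)$ be a filtration, and let $\xi$ range over a box in $[-B,B]^p$. Suppose that $X_\tau(\xi)$ is bounded, $\mathcal F_{\tau+1}$-measurable and $B$-Lipschitz in $\xi$ for the sup norm. Let $\psi_\tau(\xi)=\log\mathbb E[e^{X_\tau(\xi)}\mid\mathcal F_\tau]$, computed from a regular conditional law. With probability at least $1-1/B$, for all $\xi$ and all intervals $J\subseteq[K]$,

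$$\sum_{\tau\in J}X_\tau(\xi)\le\sum_{\tau\in J}\psi_\tau(\xi)+pL.$$

The next two lemmas are applications of Lemma A.2.

**Lemma A.3 (Coverage).** Assume (5.1) and put $k_0=12d^2L/c$. For any learner, with probability at least $1-\delta/2$,

$$\sum_{k/2\le\tau<k}\phi_h^\tau\phi_h^{\tau\top}\succeq\frac{ck}{12d}I\qquad\text{for all }h\text{ and all }k_0\le k\le K.$$

Let $m=\lfloor dHL\rfloor$. Let $\mathcal V$ consist of the functions with an arbitrary value $V(s_f)\in[0,H]$ and, for $s\ne s_f$,

$$V(s)=\Big[\max_a\Big\{\min_{j\le m}\phi(s,a)^\top v_j+\max_{j\le m}\phi(s,a)^\top v_j'\Big\}\Big]_{[0,H]},\qquad v_j,v_j'\in[-B,B]^d.$$

This class has $2dm+1$ parameters, and $V$ is $2$-Lipschitz in them for the sup norm because $\|\phi\|_1=1$. Write $\mathbb P_{k,h}f$ and $\mathbb V_{k,h}f$ for the mean and variance of $f$ under $P_h^0(\cdot|s_h^k,a_h^k)$.

**Lemma A.4 (Regression error).** With probability at least $1-\delta/2$, the following hold for all $k,h$, all $V\in\mathcal V$ and all $\alpha\in[0,H]$.

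(a) $\|\bar z_{k,h}(V)-z_h(V)\|_{\Lambda_{k,h}}\le\bar\beta$ and $\|\bar z_{k,h}(V^2)-z_h(V^2)\|_{\Lambda_{k,h}}\le\tilde\beta$.

(b) $\|\hat z_{k,h}([V]_\alpha)-z_h([V]_\alpha)\|_{\Sigma_{k,h}}\le\beta$, provided that every $\tau<k$ satisfies

$$\mathbb V_{\tau,h}V_{h+1}^\star\le2\bar\sigma_{\tau,h}^2\qquad\text{and}\qquad d^3H\,\mathbb P_{\tau,h}(V-V_{h+1}^\star)^2\le\bar\sigma_{\tau,h}^2.\tag{A.2}$$

**Lemma A.5 (Optimism and pessimism).** On the event of Lemma A.4, for all $k,h$:

(i) $\check Q_{k,h}\le Q_h^\star\le\hat Q_{k,h}$.

(ii) $\hat Q_{k,h}\le T_h\hat V_{k,h+1}+3\beta b_{k,h}$ and $\check Q_{k,h}\ge T_h\check V_{k,h+1}-3\bar\beta b_{k,h}$.

(iii) $\bar\sigma_{k,h}^2\le3R^2+6d^3H^2\big(\|\hat V_{k,h+1}-\check V_{k,h+1}\|_\infty+4\bar\beta\|\phi_h^k\|_{\Sigma_{k,h}^{-1}}\big)$.

### A.2 Proof of Theorem 5.1

Let $\Delta_h^k=[\hat V_{k,h}-V_h^{\pi^k}]_{[0,H]}$. On the event of Lemma A.4, the projection is inactive by Lemma A.5(i), and $\Delta_1^k(s_1^k)$ bounds the suboptimality of episode $k$.

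If $f\ge g$, then $[f]_\alpha-[g]_\alpha\le f-g$, so $T_hf-T_hg\le\phi^\top z_h(f-g)$. Since $\pi^k$ is greedy, Lemma A.5(ii) gives

$$\Delta_h^k(s_h^k)\le\Delta_{h+1}^k(s_{h+1}^k)+\zeta_h^k+3\beta b_{k,h}(s_h^k,a_h^k),$$

where $\zeta_h^k=\mathbb P_{k,h}\Delta_{h+1}^k-\Delta_{h+1}^k(s_{h+1}^k)$. These are $KH$ martingale differences bounded by $H$. By Lemma D.2, their sum is at most $\sqrt{2H^3K\log(2/\delta)}$ with probability at least $1-\delta/2$. Summing over $h$ and $k$ proves the theorem. ∎

### A.3 Proof of Theorem 5.2

Work on the events of Lemmas A.3 and A.4. Put $\epsilon_k=\max_h\lambda_{\min}(\Sigma_{k,h})^{-1/2}$, which bounds both $b_{k,h}$ and $\|\phi_h^k\|_{\Sigma_{k,h}^{-1}}$.

By Lemmas A.1 and A.5(i)–(ii), the sequence $x_h=\|\hat V_{k,h}-V_h^{\pi^k}\|_\infty$ satisfies (A.1) with $y=3\beta\epsilon_k$. Likewise, $x_h=\|\hat V_{k,h}-\check V_{k,h}\|_\infty$ satisfies it with $y=6\bar\beta\epsilon_k$. Combining the first with optimism and the second with Lemma A.5(iii), we get

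$$\|V_1^\star-V_1^{\pi^k}\|_\infty\le3\beta R\epsilon_k,\qquad\bar\sigma_{k,h}^2\le3R^2+60d^3H^2\bar\beta R\epsilon_k.\tag{A.3}$$

In the other direction, Lemma A.3 bounds $\epsilon_k$ by the weights:

$$\epsilon_k^2\le\frac{12d}{ck}\max_{h,\ k/2\le\tau<k}\bar\sigma_{\tau,h}^2\qquad(k\ge k_0).\tag{A.4}$$

We use (A.4) twice. The crude bound $\bar\sigma^2\le5d^3H^3$ gives $\epsilon_k^2\le60d^4H^3/(ck)$. By (A.3), it follows that $\bar\sigma_{k,h}^2\le4R^2$ for all

$$k\ge k_1:=\frac{60^3\kappa^2d^{13}H^{10}}{cR^2}\ \ (\ge k_0).$$

For $k\ge2k_1$, a second use of (A.4) gives $\epsilon_k\le7R\sqrt{d/(ck)}$. By (A.3), such an episode has suboptimality at most $21\kappa dR^2/\sqrt{ck}$. Each earlier episode contributes at most $R$. Therefore

$$\operatorname{AveSubopt}(K)\le\frac{42\kappa dR^2}{\sqrt{cK}}+\frac{2k_1R}K.\qquad∎$$

## Appendix B. Proof of the Technical Lemmas

### B.1 Proof of Lemma A.1

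Given $\alpha\in[0,H]$, put $\alpha'=\max\{\alpha-\epsilon,0\}$. Then $[f]_\alpha\le[g]_{\alpha'}+\alpha-\alpha'$, so

$$z_h([f]_\alpha)_i-\rho\alpha\le z_h([g]_{\alpha'})_i-\rho\alpha'+(1-\rho)(\alpha-\alpha').$$

Use $\alpha-\alpha'\le\epsilon$, maximize over $\alpha$, and average with the weights $\phi_i$. ∎

### B.2 Proof of Lemma A.2

For fixed $\xi$ and $J$, the sum $Z=\sum_{\tau\in J}(X_\tau-\psi_\tau)$ satisfies $\mathbb Ee^Z=1$ by successive conditioning. Markov's inequality gives $\Pr(Z>6p\log B)\le B^{-6p}$.

The box has a $B^{-2}$-net of at most $B^{4p}$ points, and there are at most $K^2\le B$ intervals. With probability at least $1-1/B$, we therefore have $Z\le6p\log B$ for every net point and every interval.

Each $\psi_\tau$ is $B$-Lipschitz because $X_\tau$ is. Leaving the net thus changes $Z$ by at most $2KB\cdot B^{-2}\le1$. Hence $Z\le7p\log B=pL$ everywhere. ∎

### B.3 Proof of Lemma A.3

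Fix $h$, and let $\mathcal F_\tau$ be the history before episode $\tau$. Apply Lemma A.2 to $X_\tau(u)=-(u^\top\phi_h^\tau)^2$ with $u\in[-1,1]^d$. Since $e^{-y}\le1-y/2$ on $[0,1]$, condition (5.1) gives $\psi_\tau(u)\le-c/(2d)$ when $\|u\|_2=1$.

For $k\ge k_0$, the interval $k/2\le\tau<k$ contains at least $k/3$ integers. So every unit vector $u$ satisfies

$$\sum_{k/2\le\tau<k}(u^\top\phi_h^\tau)^2\ge\frac{ck}{6d}-dL\ge\frac{ck}{12d}.$$

The total failure probability is at most $H/B\le\delta/2$. ∎

### B.4 Proof of Lemma A.4

Fix $h$ and drop it from the notation, writing $V^\star=V^\star_{h+1}$. Let $\mathcal F_\tau$ be the history up to and including $(s_h^\tau,a_h^\tau)$. To treat both regressions together, let $(w_\tau,M_k)$ stand for either $(1,\Lambda_k)$ or $(\bar\sigma_\tau^{-2},\Sigma_k)$. In both cases $w_\tau\le1$ is $\mathcal F_\tau$-measurable. Put

$$\eta_\tau(f)=f(s_{h+1}^\tau)-\mathbb P_\tau f,\qquad S_k(f)=\sum_{\tau<k}w_\tau\phi_\tau\eta_\tau(f).$$

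The regression error for $f$ equals $M_k^{-1}(S_k(f)-\lambda z(f))$, so its $M_k$-norm is at most

$$\|S_k(f)\|_{M_k^{-1}}+\sqrt d\,\|f\|_\infty/H.\tag{B.1}$$

Apply Lemma A.2 to $X_\tau=w_\tau(u^\top\phi_\tau)\eta_\tau(f)$ for each of the four families below. The parameter $\xi$ consists of $u\in[-\sqrt B,\sqrt B]^d$ and the parameters of $f$. The number $t$ is a scale used below.

| $f$ | regression | $p$ at most | $t$ |
|---|---|---|---|
| $V/H$ | unweighted | $5d^2HL$ | $d\sqrt HL$ |
| $(V/H)^2$ | unweighted | $5d^2HL$ | $d\sqrt HL$ |
| $[V^\star]_\alpha$ | weighted | $2d$ | $\sqrt d$ |
| $[V]_\alpha-[V^\star]_\alpha$ | weighted | $5d^2HL$ | $d^3H$ |

Each $f$ is bounded by $H$ and is $4$-Lipschitz in its parameters. So $X_\tau$ has Lipschitz constant at most $2H+8\sqrt B\le B$. Over all stages, the failure probability is at most $4H/B\le\delta/2$.

Now fix a sample path in this event, together with $k$ and $f$. We may assume $S=S_k(f)\ne0$. Choose $u=tM_k^{-1}S/\|S\|_{M_k^{-1}}$. Then $\|u\|_{M_k}=t$, so $\|u\|_\infty\le tH\le\sqrt B$ and $u$ is admissible. For this choice,

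$$\|S\|_{M_k^{-1}}\le\frac1t\Big(\sum_{\tau<k}\psi_\tau+pL\Big),\qquad\sum_{\tau<k}w_\tau(u^\top\phi_\tau)^2\le t^2.\tag{B.2}$$

Here $\psi_\tau$ integrates over the next state with $u$ and $f$ held fixed.

**Part (a).** Since $f\in[0,1]$, Lemma D.1 gives $\psi_\tau\le(u^\top\phi_\tau)^2/8$. Thus

$$\|S\|_{\Lambda_k^{-1}}\le t/8+pL/t,\tag{B.3}$$

which is at most $6d\sqrt HL$. By (B.1), the error for $V^q$ is at most $7dH^{q+1/2}L$. This is at most $\bar\beta$ for $q=1$ and at most $\tilde\beta$ for $q=2$.

**Part (b).** We have $|u^\top\phi_\tau|\le t\|\phi_\tau\|_{\Sigma_k^{-1}}\le t\|\phi_\tau\|_{\Sigma_\tau^{-1}}$ and $|\eta_\tau|\le2H$. The last entry of the maximum in (4.2) then gives $|X_\tau|\le t/(d^3H)\le1$ for every next state.

Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\psi_\tau\le w_\tau^2(u^\top\phi_\tau)^2\,\mathbb V_\tau f$. So (B.2) yields

$$\|S\|_{\Sigma_k^{-1}}\le t\max_{\tau<k}w_\tau\mathbb V_\tau f+pL/t.$$

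Truncation at $\alpha$ is $1$-Lipschitz, so it increases neither variances nor pointwise distances. By (A.2), the maximum is therefore at most $2$ for the third family and at most $1/(d^3H)$ for the fourth. These two functions sum to $[V]_\alpha$, and $S_k$ is linear. By (B.1), the error for $[V]_\alpha$ is at most

$$(2\sqrt d+2\sqrt dL)+(1+5L^2/d)+\sqrt d\le11\sqrt dL^2=\beta.\qquad∎$$

### B.5 Proof of Lemma A.5

We use backward induction on $h$. Write $\hat V_k,\check V_k,V^\star$ for the value functions at stage $h+1$, and drop the index $h$ elsewhere. The induction hypothesis is

$$\hat V_k,\check V_k\in\mathcal V\quad\text{and}\quad\check V_k\le V^\star\le\hat V_k\qquad\text{for all }k.$$

It holds for $h=H$, where these functions are zero.

**The weights.** Put $g_k=\mathbb P_k(\hat V_k-\check V_k)\in[0,H]$ and $n_k=\|\phi_k\|_{\Lambda_k^{-1}}\le\|\phi_k\|_{\Sigma_k^{-1}}$. By Lemma A.4(a) and Cauchy–Schwarz, $\bar{\mathbb P}$ is within $\bar\beta n_k$ of $\mathbb P_k$ on $\hat V_k$ and $\check V_k$, and within $\tilde\beta n_k$ on $\hat V_k^2$. Substituting in (4.2) gives

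$$|\bar{\mathbb V}_k-\mathbb V_k\hat V_k|\le E_k,\qquad Hg_k\le D_k\le4H(g_k+4\bar\beta n_k).\tag{B.4}$$

Every $V$ between $\check V_k$ and $\hat V_k$ satisfies $\mathbb P_k(V-V^\star)^2\le Hg_k$. In particular, each of $\mathbb V_kV^\star$ and $\mathbb V_k\hat V_k$ is at most twice the other plus $2Hg_k$.

The lower bounds in (B.4) give $\bar\sigma_k^2\ge\mathbb V_k\hat V_k+d^3H^2g_k$. Hence (A.2) holds at index $k$ for every $V$ between $\check V_k$ and $\hat V_k$.

The upper bounds in (B.4), with $\mathbb V_kV^\star\le R^2$, show that the first entry of the maximum in (4.2) is at most

$$2R^2+2Hg_k+2(\tilde\beta+2H\bar\beta)n_k+4d^3H^2(g_k+4\bar\beta n_k)+\tfrac12.$$

Since $\tilde\beta\le H^2\bar\beta$, this is at most the right side of (iii). So are the other two entries, which proves (iii).

**Optimism and pessimism.** By (4.1), $\hat V_k$ is nonincreasing and $\check V_k$ is nondecreasing in $k$. Both therefore lie between $\check V_\tau$ and $\hat V_\tau$ for every $\tau<k$, and Lemma A.4(b) applies to them. Using $|x_i|\le\|x\|_{\Sigma_k}\sqrt{(\Sigma_k^{-1})_{ii}}$ uniformly in $\alpha$, we obtain

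$$|\hat T_kV-TV|\le\beta b_k\qquad\text{for }V\in\{\hat V_k,\check V_k\}.\tag{B.5}$$

Since $T$ is monotone and $\beta\le\bar\beta$,

$$\hat T_k\check V_k-\bar\beta b_k\le TV^\star=Q^\star\le\hat T_k\hat V_k+\beta b_k\qquad\text{for all }k.$$

Together with $0\le Q^\star\le H-h+1$ and $Q^\star(s_f,\cdot)=0$, this proves (i).

**Bellman errors.** Let $j\le k$ be the latest update, with $j=0$ if there has been none. The estimates at $k$ equal those at $j$, and

$$\hat Q_k\le T\hat V_k+2\beta b_j,\qquad\check Q_k\ge T\check V_k-2\bar\beta b_j.$$

For $j\ge1$ and $s\ne s_f$, this follows from (4.1) and (B.5). In the remaining cases it follows from $T\hat V_k\ge0$, $T\check V_k\le Q^\star$ and $b_0=H$.

The eigenvalues of $\Sigma_j^{-1/2}\Sigma_k\Sigma_j^{-1/2}$ are at least $1$, and their product is less than $2$ by the update rule. So $\Sigma_k\preceq2\Sigma_j$ and $b_j\le\sqrt2\,b_k$. This proves (ii).

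**Closing the induction.** It remains to show that $\hat V_{k,h},\check V_{k,h}\in\mathcal V$. By (i), both take values in $[0,H]$.

Each update at least doubles $\prod_{h'}\det\Sigma_{k,h'}$, which stays between $\lambda^{dH}$ and $(\lambda+K)^{dH}$. There are thus at most $dH\log_2(1+H^2K)\le m-1$ updates.

Away from $s_f$, the function $\hat Q_{k,h}$ is the minimum of a constant and one function per update, and $\check Q_{k,h}$ is the corresponding maximum. Rewards, estimated backups, bonuses and constants are all linear in $\phi$. So each of these functions equals $\phi^\top v$ for some $v$. Since $\|\hat z_j([V]_\alpha)\|_2\le H^3K$ for $V\in\mathcal V$, we have $\|v\|_\infty\le\sqrt d+H^3K+\bar\beta H\le B$. Both value functions therefore belong to $\mathcal V$. ∎

## Appendix C. Proof of Proposition 6.1

Each regression target $[V_{h+1}]_\alpha$ has the form $[\max_a\phi^\top v]_{[0,\gamma]}$, with $\gamma\in[0,R]$ and $\|v\|_\infty\le\sqrt d+H^3K\le B$. The derivation of (B.1) and (B.3) holds for any learner. Apply it to these functions divided by $R$, with $p=2d+1$ and $t=\sqrt{dL}$. With probability at least $1-\delta/2$, every regression error then has $\Lambda_{k,h}$-norm at most $5R\sqrt{dL}$.

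Intersect this event with that of Lemma A.3. For $k\ge k_0$, each coordinate of the error is at most $y=5R\sqrt{k_0/k}$. Lemma A.1 gives $T_hV_{h+1}\in[0,R_h]$, so the projection does not increase the error, and

$$\|Q_h-T_hV_{h+1}\|_\infty\le y.$$

This also holds for $k<k_0$, because then $y\ge R$.

Let $\pi$ be the greedy policy. By Lemma A.1, both $\|V_h-V_h^\star\|_\infty$ and $\|V_h-V_h^\pi\|_\infty$ satisfy (A.1). Each episode $k'\in[k,2k)$ therefore has suboptimality at most $2Ry\le10R^2\sqrt{2k_0/k'}$. Summing over $k'\le K$ gives the bound, and the switch count follows from the schedule. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Hoeffding, 1963).** If $X$ has mean zero and takes values in an interval of length $\ell$, then $\log\mathbb Ee^X\le\ell^2/8$.

**Lemma D.2 (Azuma, 1967).** If $\zeta_1,\dots,\zeta_N$ are martingale differences with $|\zeta_i|\le M$, then $\sum_i\zeta_i\le M\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$.

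## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 357–367.

Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.

Foster, D. J., Kakade, S. M., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

He, J., Zhao, H., Zhou, D. and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

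Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30, 257–280.

Liu, Z., Wang, W. and Xu, P. (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.

Liu, Z. and Xu, P. (2024a). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*, PMLR 238, 2719–2727.

Liu, Z. and Xu, P. (2024b). Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621.

Lu, M., Zhong, H., Zhang, T. and Blanchet, J. (2024). Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. arXiv:2404.03578.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53, 780–798.

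Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M. and Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.

Zhang, T. (2023). *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press.

Zhao, Q., Di, Q., He, J., Zhao, H., Ji, K. and Gu, Q. (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.

Zheng, Z. and Lin, Y. (2025). Distributionally robust online Markov game with linear function approximation. arXiv:2511.07831.

Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
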